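# Geodesic Convexity and Optimality Conditions for Dirichlet Boundary Control of Parabolic Systems with Natural Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We treat finite horizon Dirichlet boundary control problems for the harmonic map heat flow and, more generally, for the heat flow of a connection on a manifold $N$ with a compactly supported drift. For these systems Pontryagin's maximum condition gives way to a stronger one: the control cost must be supported by a geodesically convex function. For every $N$, and on the class of smooth trajectories, we prove that relaxation replaces the control cost by its geodesically convex envelope. When $N$ satisfies a convexity assumption, which holds for balls in Hadamard manifolds and for caps smaller than a hemisphere, we characterize the smooth trajectories that are strong local minimizers with quadratic growth. In a non-flat ball of a Hadamard manifold no pointwise maximum condition gives such a characterization. For the flow without drift into a Hadamard manifold and costs of quadratic growth, the relaxed problem has a square integrable optimal control.

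**Key words:** Dirichlet boundary control, harmonic map heat flow, geodesic convexity, relaxation, maximum principle, strong local minimizers

**AMS Subject Classifications:** 49K20, 49J45, 49J20, 58E20, 35K51

## 1 Introduction

We consider the problem of minimizing the cost

$$J(y)=\int_Q L(t,x,y)+\int_\Omega G(x,y(T))+\int_\Sigma \ell(t,x,u) \tag{1.1}$$

among the solutions of the controlled system

$$\begin{cases} y_t=\Delta y+\Gamma(y)(\nabla y,\nabla y)+f(t,x,y) & \text{in } Q=(0,T)\times\Omega\\ y=u & \text{on } \Sigma=[0,T]\times\partial\Omega\\ y(0)=y_0 & \text{in } \Omega .\end{cases} \tag{1.2}$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a smooth bounded domain. The state takes values in a manifold $N$, and $\Gamma(y)(\nabla y,\nabla y)=\sum_i\Gamma(y)(\partial_iy,\partial_iy)$ is the quadratic term of a connection on $N$. The drift $f$ has compact support in $N$. If $N$ is open in $\mathbb R^m$, then $\Gamma$ may be any smooth field of symmetric bilinear maps. If $N$ is Riemannian and $f=0$, then (1.2) is the harmonic map heat flow.

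Our purpose is to find conditions which are both necessary and sufficient for optimality. Dirichlet boundary control is well developed for linear equations, see [17]. Gozzi and Tessitore [9] derived a maximum principle and sufficient conditions when the nonlinearity is a Lipschitz function of the state, and Arada and Raymond [2] proved Pontryagin's principle for semilinear equations. For distributed control of semilinear equations, a strict form of that principle and a coercive second variation characterize strong minima with quadratic growth, see [3], [4] and also [6]. Control of the harmonic map flow has been considered recently, with other aims, in [21] and [23].

In the semilinear theory the nonlinearity is negligible in a thin layer near the boundary. The quadratic term in (1.2) is not, since it scales like the Laplacian. A fast oscillation of the control along a geodesic is averaged by such a layer. Faster oscillations along other geodesics can then be superposed, and in a curved space the outcome depends on the order in which the averages are taken.

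We determine exactly what the controller gains in this way. Let $\ell^c(t,x,\cdot)$ be the largest minorant of $\ell(t,x,\cdot)$ which is convex along all geodesics of $N$, and let $J^c$ be the cost (1.1) with $\ell^c$ in place of $\ell$. Suppose that the integrands are continuous and bounded below, and that $\ell$ depends uniformly on $(t,x)$. Then, on the class of smooth trajectories, $J^c$ is the lower semicontinuous envelope of $J$, see Theorem 3.5. No assumption on curvature or dimension is needed. If $N$ is compact and connected, for instance a sphere, it follows that an integral control cost does not restrain the controller at all, see Corollary 3.6.

For smooth integrands, with $G$ vanishing near $\partial\Omega$, a smooth locally optimal trajectory with control $\bar u$ and co-state $p$ satisfies

$$\ell^c(t,x,\bar u)=\ell(t,x,\bar u),\qquad D\ell(t,x,\bar u)=\nabla_\nu p\qquad\text{on }\Sigma, \tag{1.3}$$

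see Theorem 3.1. This implies the natural version of Pontryagin's principle,

$$\ell(t,x,\exp_{\bar u}X)-\langle\nabla_\nu p,X\rangle\ge \ell(t,x,\bar u)\qquad\text{whenever }\exp_{\bar u}X\text{ is defined}. \tag{1.4}$$

Our main result, Theorem 4.2, shows that nothing is missing from (1.3). Let $N$ satisfy the convexity assumption (4.1). Then a smooth trajectory $\bar y$ satisfies

$$J(y)\ge J(\bar y)+c\,\|u-\bar u\|^2_{L^2(\Sigma)}\qquad\text{for all trajectories $y$ near $\bar y$ in }L^2(Q)$$

if and only if (1.3) holds in a strict form and the second variation is coercive. Condition (1.4) cannot be used instead. In any non-flat ball of a Hadamard manifold there are extremals which satisfy (1.4) strictly, have a coercive second variation, and are not locally optimal. No other choice of Hamiltonian removes them, see Theorem 4.5.

In these results the reference trajectory is smooth on $\overline Q$, which includes compatibility with $y_0$. We do not study the regularity of optimal controls. For Hadamard targets, $f=0$ and costs of quadratic growth we also treat $L^2$ controls. There we prove existence for the relaxed problem, and the first condition in (1.3) for every optimal control, see Theorem 3.7.

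Several ideas come from other subjects. The duality between convex functions and iterated averages on a manifold is due to Émery and Mokobodzki [7], and Kendall [14] relates convexity and martingales to harmonic maps. Theorem 3.5 is analogous to the description of plurisubharmonic envelopes by analytic discs in [18] and [5]. We compute the envelope by an iteration like that of [15]. The stability of small boundary layers rests on a Hardy-type mechanism, as in [12]. Nonlinear averaging of Dirichlet data for scalar elliptic equations is studied in [8] and, following Wolff, in [1]. The counterpart of Theorem 4.2 in the vectorial calculus of variations is [10], and we use the same indirect method of normalized variations.

The paper is organized as follows. In §2 we state the assumptions, construct the boundary layer and prove a lower semicontinuity result. In §3 we obtain the necessary conditions, the relaxation formula and the existence theorem. In §4 we prove sufficiency and compare (1.3) with (1.4).

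## 2 Preliminaries

Smooth means $C^\infty$, and $c,C$ are positive constants which may change from line to line. Points of $\Sigma$ are written $\sigma=(t,x)$, and $\nu$ is the outer normal. We fix $\rho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to the distance from $\partial\Omega$ in a collar of the boundary. In this collar $\pi(x)$ is the nearest boundary point. We use the $W^{2,1}_q$ and Schauder estimates for linear parabolic problems as they are found in [16].

Throughout the paper we assume

$$\begin{array}{ll}(i)& N\text{ is a smooth manifold without boundary, with a torsion-free connection;}\\ (ii)& f:\overline Q\times N\to TN\text{ is a smooth vector field with compact support;}\\ (iii)& y_0\in C^\infty(\overline\Omega;N).\end{array} \tag{2.1}$$

We write $D\varphi$ and $D^2\varphi$ for the differential and the covariant Hessian in the variable $z\in N$. Lengths are measured through a fixed embedding $\iota:N\to\mathbb R^m$. We put $\Gamma=-D^2\iota$, extended to $\mathbb R^m\times\mathbb R^m$ by orthogonal projection onto $T_zN$. Geodesics then solve $z''+\Gamma(z)(z',z')=0$. For a smooth map $y:\overline Q\to N$ we define the tangent field

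$$\mathcal R(y)=y_t-\Delta y-\Gamma(y)(\nabla y,\nabla y)-f(t,x,y).$$

For smooth $\varphi:N\to\mathbb R$ the chain rule reads

$$(\partial_t-\Delta)\varphi(y)=D\varphi(y)\big(\mathcal R(y)+f\big)-D^2\varphi(y)(\nabla y,\nabla y). \tag{2.2}$$

A *trajectory* is a map $y\in C^\infty(\overline Q;N)$ with $\mathcal R(y)=0$ and $y(0)=y_0$. Its *control* is $u=y|_\Sigma$.

**Remark 2.1** The manifold need not be complete. Replacing $N$ by an open subset amounts to imposing an open constraint on both state and control.

A function on $N$ is called *convex* if it is locally bounded and convex along every geodesic segment contained in $N$. The following facts are standard, see [11] for the Riemannian case.

**Lemma 2.2** *Let $\varphi$ be convex.*

*(i) $\varphi$ is locally Lipschitz.*

*(ii) There is $C_\varphi$, equal to $0$ if $f=0$, such that $(\partial_t-\Delta)\varphi(y)\le C_\varphi$ in distributions for every trajectory $y$.*

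*(iii) If $\theta$ is smooth, $D^2\theta>0$ and $\varepsilon>0$, there is a smooth convex $\psi$ with $|\psi-\varphi-\theta|\le\varepsilon$ on $N$.*

**Proof:** Parametrize on $[0,1]$ the short geodesic between nearby points $z,z'$. It extends to a parameter interval of length $c/|z-z'|$ inside a fixed compact set, and (i) follows.

In a chart, divide the inequality $\varphi(\exp_zsX)+\varphi(\exp_z(-sX))-2\varphi(z)\ge0$ by $s^2$ and let $s\to0$. This gives $(\partial_{ij}\varphi-\Gamma^k_{ij}\partial_k\varphi)\ge0$ in distributions, where $\Gamma^k_{ij}$ are the Christoffel symbols. Since $\partial_k\varphi$ is bounded, the mollifications of $\varphi$ have bounded gradients and satisfy $D^2\varphi_\varepsilon\ge-C\varepsilon$. Now (ii) follows from (2.2), because finitely many charts cover the support of $f$.

For (iii) we use Richberg's gluing [19]. Take a locally finite family of coordinate balls $B_i\Subset B_i'$ such that the $B_i$ cover $N$. Add to $\varphi+\theta$ a small smooth function which is positive on $\overline B_i$ and negative on $\partial B_i'$, and mollify. We obtain $\psi_i$ on $\overline{B_i'}$ with $D^2\psi_i>0$ and $|\psi_i-\varphi-\theta|<\varepsilon/2$, lying above $\varphi+\theta$ on $\overline B_i$ and below it on $\partial B_i'$. Let $\psi(z)$ be a regularized maximum, with sufficiently small parameters, of those $\psi_i(z)$ for which $z\in B_i'$. It is smooth. It is convex because a regularized maximum is convex and nondecreasing in each argument. ∎

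The next proposition describes the response to a fast oscillation. It will be essential that the permitted amplitude does not depend on the derivatives of the trajectory.

**Proposition 2.3** *Assume (2.1). There is a continuous function $\delta:N\to(0,\infty)$, with $\exp_zX$ defined for $|X|\le\delta(z)$, which has the following property. Let $y$ be a trajectory with control $u$. Let $X$ be a smooth section of $u^*TN$ which vanishes near $t=0$ and satisfies $|X|<\delta(u)$. Then for small $h>0$*

$$u_h=\exp_u\big(\cos(2t/h^2)\,X\big)$$

*is the control of a trajectory $y_h$. As $h\to0$, the $y_h$ stay in a compact subset of $N$ and converge to $y$ locally uniformly in $[0,T]\times\Omega$.*

**Proof:** Since $\Gamma$ is locally Lipschitz, Young's inequality gives positive continuous functions $\kappa,r_0$ on $N$ such that

$$(z-z')\cdot\big(\Gamma(z)(P,P)-\Gamma(z')(P',P')\big)\le|P-P'|^2+\kappa(z')|z-z'|^2|P'|^2 \tag{2.3}$$

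for $|z-z'|\le r_0(z')$ and all $P,P'\in(\mathbb R^m)^n$. We choose $\delta$ so small that each geodesic $\gamma(s)=\exp_z sX$ with $|X|\le\delta(z)$ exists for $|s|\le1$ and satisfies $\kappa(\gamma)|\gamma'|^2\le1/16$ there.

Extend $X$ to a smooth section of $y^*TN$ with $|X|<\delta(y)$, supported in the collar and vanishing near $t=0$. Set

$$E(t,x,s)=\exp_{y(t,x)}\big(sX(t,x)\big),\qquad s_h=e^{-\rho/h}\cos\Big(\frac{2t}{h^2}-\frac\rho h\Big),\qquad Y=E(t,x,s_h).$$

Then $Y=u_h$ on $\Sigma$, and $Y$ takes values in a compact set independent of $h$. Differentiation gives

$$\begin{aligned}\mathcal R(Y)={}&\mathcal R(E(\cdot,\cdot,s))\big|_{s=s_h}+E_s\,(\partial_t-\Delta)s_h-\big(E_{ss}+\Gamma(E)(E_s,E_s)\big)|\nabla s_h|^2\\&-2\sum_i\big(E_{x_is}+\Gamma(E)(E_{x_i},E_s)\big)\partial_is_h .\end{aligned}$$

The first term is $O(|s_h|)$, and the third vanishes by the geodesic equation. As a function of $(t,\rho)$, $s_h$ solves the one-dimensional heat equation. Therefore

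$$|\mathcal R(Y)|\le Ch^{-1}e^{-\rho/h}\le Ch^{1/2}\rho^{-3/2}. \tag{2.4}$$

In the collar $|\nabla s_h|^2\le 2h^{-2}e^{-2\rho/h}\le\frac12\rho^{-2}$. Hence $|\nabla Y|^2\le|E_s|^2\rho^{-2}+C$, and

$$2\kappa(Y)|\nabla Y|^2\le\frac1{8\rho^2}+C. \tag{2.5}$$

Writing the unknown as $\exp_Yw$ turns (1.2), with control $u_h$, into a semilinear parabolic system with zero boundary data. Fix a small $r_1>0$, independent of $h$. There is then a smooth solution $y_h$, equal to $y$ near $t=0$, on a maximal interval $[0,T_h)$ on which $v=y_h-Y$ satisfies $|v|<r_1$. By (2.3) and (2.4), the function $\theta=|v|^2/2$ satisfies

$$(\partial_t-\Delta)\theta\le\big(2\kappa(Y)|\nabla Y|^2+C\big)\theta+Ch^{1/2}\rho^{-3/2},$$

and it vanishes on the parabolic boundary. For $\lambda$ large and independent of $h$,

$$\Big(\partial_t-\Delta-\frac1{8\rho^2}-C\Big)\big(e^{\lambda t}\rho^{1/2}\big)=e^{\lambda t}\rho^{-3/2}\Big(\frac{|\nabla\rho|^2}4-\frac18-\frac{\rho\Delta\rho}2+(\lambda-C)\rho^2\Big)\ge\frac{\rho^{-3/2}}{16}.$$

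For fixed $h$ the coefficient $2\kappa(Y)|\nabla Y|^2$ is bounded, so the usual comparison principle applies. With (2.5) it gives $|v|\le Ch^{1/4}$ on $[0,T_h)$.

It remains to exclude blow-up. We have $|v_t-\Delta v|\le C|\nabla v|^2+C_h$, with $C$ independent of $h$. Let $q>n+2$. On $(0,T')\times\Omega$, with $T'<T_h$, the $L^q$ estimate and the Gagliardo–Nirenberg inequality yield

$$\|v\|_{W^{2,1}_q}\le C\|\nabla v\|_{L^{2q}}^2+C_h\le C\|v\|_{L^\infty}\|v\|_{W^{2,1}_q}+C_h . \tag{2.6}$$

For small $h$ the first term on the right is absorbed. Thus $\nabla y_h$ is Hölder continuous up to $T_h$, and $y_h$ is smooth up to $T_h$ by Schauder theory. Since also $Ch^{1/4}<r_1$, maximality forces $T_h=T$. Finally, $Y\to y$ uniformly away from $\Sigma$. ∎

We now turn to the cost (1.1), for which we assume

$$\begin{array}{ll}(i)& L,\ G,\ \ell\text{ are continuous and bounded below;}\\ (ii)& \ell(\sigma',z)\le\ell(\sigma,z)+\omega(|\sigma-\sigma'|)\,(1+|\ell(\sigma,z)|)\text{ for a modulus of continuity }\omega.\end{array} \tag{2.7}$$

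We denote by $\Phi(y)$ the sum of the first two integrals in (1.1). The supremum $\ell^c(\sigma,\cdot)$ of the convex minorants of $\ell(\sigma,\cdot)$ is convex, and we set

$$J^c(y)=\Phi(y)+\int_\Sigma\ell^c(\sigma,u).$$

After adding a constant we may suppose $\ell\ge1$. Then (2.7)-(ii) implies

$$\ell^c(\sigma',z)\le\big(1+C\omega(|\sigma-\sigma'|)\big)\,\ell^c(\sigma,z), \tag{2.8}$$

so $\ell^c$ is continuous. We say that a map $y$ on $Q$ has *trace* $u$ if $y(t,x-r\nu(x))\to u(t,x)$ in measure on $\Sigma$ as $r\downarrow0$.

**Proposition 2.4** *Assume (2.1) and (2.7). Let the trajectories $y_j$, with controls $u_j$, converge pointwise in $Q$ to a map $y:Q\to N$ with trace $u:\Sigma\to N$. Then*

$$\int_\Sigma\ell^c(\sigma,u)\le\liminf_j\int_\Sigma\ell^c(\sigma,u_j).$$

**Proof:** We may suppose that $\ell\ge1$ and that the integrals on the right are bounded. Fix $\sigma_0$ and put $\varphi=\ell^c(\sigma_0,\cdot)$. By (2.8), $\int_\Sigma\varphi(u_j)\le C$.

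Let $\chi\ge0$ be smooth on $\overline Q$ and vanish near $t=T$. Let $\psi_r\ge0$ solve

$$-(\partial_t+\Delta)\psi_r=r^{-1}\chi\,1_{\{\rho<r\}},\qquad\psi_r|_\Sigma=0,\qquad\psi_r(T)=0 .$$

Put $b_r=\min(\rho,r)-\min(\rho,r)^2/(2r)$. The difference $\psi_r-\chi b_r$ solves the same problem with a right-hand side bounded by $C(1_{\{\rho<r\}}+r)$. It therefore tends to $0$ in $C([0,T];C^1(\overline\Omega))$. Hence $\psi_r\to0$ and $-\partial_\nu\psi_r\to\chi|_\Sigma$ uniformly as $r\to0$.

By Lemma 2.2-(ii) and Green's formula,

$$\frac1r\int_{\{\rho<r\}}\chi\varphi(y_j)\le-\int_\Sigma\varphi(u_j)\partial_\nu\psi_r+\int_\Omega\varphi(y_0)\psi_r(0)+C_\varphi\int_Q\psi_r=\int_\Sigma\chi\varphi(u_j)+o(1),$$

where $o(1)\to0$ as $r\to0$, uniformly in $j$. Fatou's lemma, first in $j$ and then in $r$, gives

$$\int_\Sigma\chi\varphi(u)\le\liminf_j\int_\Sigma\chi\varphi(u_j).$$

We sum these inequalities over a fine partition of unity on $\Sigma\cap\{t\le T'\}$, choosing $\sigma_0$ in the support of each $\chi$. The claim follows from (2.8) on refining the partition and letting $T'\uparrow T$. ∎

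## 3 Necessary Conditions

We call a trajectory $\bar y$, with control $\bar u$, *locally optimal* if there is $\varepsilon>0$ such that $J(y)\ge J(\bar y)$ for all trajectories satisfying

$$|y-\bar y|\le\varepsilon\ \text{ on }\{\rho\ge\varepsilon\},\qquad \operatorname{meas}\{u\ne\bar u\}\le\varepsilon .$$

To introduce the co-state we assume that

$$L,\ G,\ \ell\text{ are smooth, and }G(x,\cdot)=0\text{ for $x$ near }\partial\Omega. \tag{3.1}$$

The restriction on $G$ plays the role of the smoothing assumption on the terminal cost in [9].

The linearization of $\mathcal R$ at $\bar y$ acts on sections of $\bar y^*TN$ by

$$\mathcal AV=\nabla_tV-\sum_i\big(\nabla_i\nabla_iV+R(V,\partial_i\bar y)\partial_i\bar y\big)-\nabla_Vf,$$

where derivatives of sections are covariant and $R$ is the curvature tensor. Let $\mathcal A^*$ be the formal adjoint. The *co-state* is the section $p$ of $\bar y^*T^*N$ which solves

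$$\mathcal A^*p=DL(t,x,\bar y),\qquad p|_\Sigma=0,\qquad p(T)=DG(x,\bar y(T)). \tag{3.2}$$

It belongs to $W^{2,1}_q$ for all $q<\infty$, so $\nabla p$ is continuous on $\overline Q$. Regard $J$ as a functional on all smooth maps. For every smooth section $V$ with $V(0)=0$, Green's formula gives

$$J'(\bar y)V-\int_Q\langle p,\mathcal AV\rangle=\int_\Sigma\langle D\ell(\sigma,\bar u)-\nabla_\nu p,\,V\rangle . \tag{3.3}$$

A *variation* is a smooth section $\zeta$ of $\bar u^*TN$ which vanishes near $t=0$. By the implicit function theorem in Hölder spaces, for small $|s|$ the map $\exp_{\bar u}(s\zeta)$ is the control of a trajectory $y_s$, which depends smoothly on $s$. The derivative $V_\zeta=\partial_sy_s|_{s=0}$ solves $\mathcal AV_\zeta=0$, $V_\zeta|_\Sigma=\zeta$, $V_\zeta(0)=0$. We define the second variation by

$$J''(\zeta)=\frac{d^2}{ds^2}J(y_s)\Big|_{s=0}.$$

The necessary conditions read as follows.

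**Theorem 3.1** *Assume (2.1) and (2.7), and let $\bar y$ be a locally optimal trajectory. Then*

$$\ell^c(\sigma,\bar u(\sigma))=\ell(\sigma,\bar u(\sigma))\qquad\forall\sigma\in\Sigma. \tag{3.4}$$

*If (3.1) also holds, then*

$$D\ell(\sigma,\bar u(\sigma))=\nabla_\nu p(\sigma)\qquad\forall\sigma\in\Sigma, \tag{3.5}$$

*and the maximum condition (1.4) is satisfied.*

The proof rests on two lemmas. With $\delta$ as in Proposition 2.3, put $m_0=\ell$ and

$$m_{k+1}(\sigma,z)=\min_{|X|\le\delta(z)}\frac1{2\pi}\int_0^{2\pi}m_k\big(\sigma,\exp_z(X\cos s)\big)\,ds .$$

**Lemma 3.2** *The functions $m_k$ are continuous and decrease pointwise to $\ell^c$.*

**Proof:** Continuity follows by induction. The choice $X=0$ gives $m_{k+1}\le m_k$, and Jensen's inequality along geodesics gives $m_k\ge\ell^c$. For fixed $\sigma$, the limit $m$ is upper semicontinuous and locally bounded, and

$$m(z)\le\frac1{2\pi}\int_0^{2\pi}m\big(\exp_z(X\cos s)\big)\,ds\qquad\text{for }|X|\le\delta(z).$$

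Suppose $m$ is not convex along some geodesic segment. Then, on a subsegment, $m$ minus an affine function of the parameter has an interior maximum exceeding its values at both ends. The last maximum point violates the above inequality. So $m$ is a convex minorant of $\ell$, and $m=\ell^c$. ∎

**Lemma 3.3** *Let $O\subset\Sigma$ be relatively open, let $y$ be a trajectory and let $\varepsilon>0$. There is a trajectory $y'$ with $u'=u$ outside $O$, $|y'-y|\le\varepsilon$ on $\{\rho\ge\varepsilon\}$, and*

$$J(y')\le\Phi(y)+\int_O\ell^c(\sigma,u)+\int_{\Sigma\setminus O}\ell(\sigma,u)+\varepsilon .$$

**Proof:** By Lemma 3.2 and monotone convergence, it suffices to prove the statement with $m_k$ in place of $\ell^c$, for all $y$ and $\varepsilon$. For $k=0$ take $y'=y$.

Suppose it holds for $k$. Choose a measurable minimizer in the definition of $m_{k+1}(\sigma,u(\sigma))$. Approximate it almost everywhere on $O$ by smooth sections $X$ with $|X|<\delta(u)$ and compact support in $O\cap\{t>0\}$. By dominated convergence, one of them satisfies

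$$\int_O\frac1{2\pi}\int_0^{2\pi}m_k\big(\sigma,\exp_u(X\cos s)\big)\,ds\,d\sigma\le\int_Om_{k+1}(\sigma,u)+\frac\varepsilon3 .$$

Let $y_h$ be given by Proposition 2.3. As $h\to0$, the integral $\int_Om_k(\sigma,u_h)$ converges to the left-hand side, and $\Phi(y_h)\to\Phi(y)$. Fix a small $h$, and apply the induction hypothesis to the trajectory $y_h$ with $\varepsilon/3$. ∎

**Proof of Theorem 3.1:** Apply Lemma 3.3 to $\bar y$ and to an open set $O$ of small measure. Local optimality gives $\int_O\ell^c(\sigma,\bar u)\ge\int_O\ell(\sigma,\bar u)$. Since $\ell^c\le\ell$ and both functions are continuous, (3.4) follows.

If the variation $\zeta$ has small support, then $J(y_s)$ has a local minimum at $s=0$. So (3.3) with $V=V_\zeta$ yields (3.5).

Finally, the convex function $s\mapsto\ell^c(\sigma,\exp_{\bar u}sX)$ touches the smooth function $s\mapsto\ell(\sigma,\exp_{\bar u}sX)$ from below at $s=0$. Its derivative there is thus $\langle\nabla_\nu p,X\rangle$. It lies above its tangent, which gives (1.4). ∎

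**Remark 3.4** Let $N\subset\mathbb R^m$ be open and convex, and let $\Gamma=0$. A smooth function then has a convex support at a point exactly when it lies above its tangent plane at that point. So (3.4)–(3.5) reduce to the usual maximum principle, in the form found in [9].

The next result shows that the construction of Lemma 3.3 cannot be improved.

**Theorem 3.5** *Assume (2.1) and (2.7). For every trajectory $y$,*

$$J^c(y)=\min\Big\{\liminf_jJ(y_j):\ y_j\text{ trajectories},\ y_j\to y\text{ locally uniformly in }[0,T]\times\Omega\Big\}.$$

*In particular $J$ and $J^c$ have the same infimum over all trajectories.*

**Proof:** Fatou's lemma and Proposition 2.4 give $\liminf J(y_j)\ge J^c(y)$ for each such sequence. Lemma 3.3 with $O=\Sigma$ provides a sequence for which equality holds. ∎

**Corollary 3.6** *Assume (2.1) and (2.7), and let $N$ be compact and connected. Then, the infima being taken over all trajectories,*

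$$\inf J=\inf\Phi+\int_\Sigma\min_{z\in N}\ell(\sigma,z).$$

*The control of a locally optimal trajectory minimizes $\ell(\sigma,\cdot)$ at every $\sigma$. Moreover, given a continuous map $u_d:\Sigma\to N$, every trajectory is a locally uniform limit in $[0,T]\times\Omega$ of trajectories whose controls tend to $u_d$ in $L^2(\Sigma)$.*

**Proof:** The set where a convex function attains its maximum is open and closed. So convex functions on $N$ are constant, and $\ell^c(\sigma,\cdot)=\min\ell(\sigma,\cdot)$. Apply Theorems 3.5 and 3.1. For the last claim take $\Phi=0$ and $\ell=|z-u_d(\sigma)|^2$. ∎

Thus, for the flow into a sphere with cost $\ell=\alpha|z-u_d|^2$, the optimal value does not depend on $\alpha\ge0$. The situation is quite different on a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature.

**Theorem 3.7** *Assume (2.1) and (2.7). Let $N$ be a Hadamard manifold with its Levi-Civita connection, let $f=0$, and let $G(x,\cdot)=0$ near $\partial\Omega$. Suppose that for some $o\in N$*

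$$c\operatorname{dist}(z,o)^2-C\le\ell(\sigma,z),\qquad \ell,\ L\le C\big(1+\operatorname{dist}(z,o)^2\big).$$

*Then the map $u\mapsto y$ extends by continuity to $L^2(\Sigma;N)$. On this space $J^c$ attains its minimum, and $\min J^c=\inf J$. Consequently, $u\in L^2(\Sigma;N)$ minimizes $J$ if and only if it minimizes $J^c$ and $\ell^c(\sigma,u)=\ell(\sigma,u)$ a.e. If every $\ell(\sigma,\cdot)$ is convex, an optimal control exists.*

**Proof:** For $m\in L^2(\Sigma)$, let $P[m]$ solve the heat equation with boundary datum $m$ and zero initial datum. The operator $P$ is bounded into $L^2(Q)$, and into $C(K)$ for compact $K\subset[0,T]\times\Omega$. The function $P[m]$ has trace $m$.

**Step I** The distance is convex on $N\times N$. By Lemma 2.2-(ii), any two trajectories satisfy

$$\operatorname{dist}(y,y')\le P[\operatorname{dist}(u,u')]. \tag{3.6}$$

One trajectory $y$ is obtained by extending $y_0$ to a larger domain and restricting the flow with fixed boundary values, which exists for all times by [13].

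Every smooth $u'$ which agrees with $u$ near $t=0$ is also the control of a trajectory. Indeed, solutions remain in any geodesic ball containing their data. If $\sup\operatorname{dist}(u,u')$ is below a threshold depending only on that ball, then (3.6) and the estimate (2.6) for $y'-y$ exclude blow-up. A general $u'$ is reached in finitely many such steps along a geodesic homotopy.

These controls are dense in $L^2(\Sigma;N)$. So (3.6) defines the extension $u\mapsto y[u]$, and $J$ and $J^c$ are continuous on $L^2(\Sigma;N)$. By Theorem 3.5 their infima agree.

**Step II** Let $y_j$ be trajectories forming a minimizing sequence for $J^c$. The $u_j$ are bounded in $L^2$, so the $y_j$ are locally bounded by (3.6). In the Riemannian norm we have $(\partial_t-\Delta)\operatorname{dist}(y_j,o)^2\le-2|\nabla y_j|^2$, which bounds the local energies. By Bochner's formula $|\nabla y_j|^2$ is subcaloric, so the gradients are locally bounded. Hence a subsequence converges locally uniformly in $(0,T]\times\Omega$ to a map $y$.

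Let $a$ be the control of any trajectory. Then $F=\operatorname{dist}(y,y[a])$ is subcaloric and $0\le F\le P[m]$, where $m$ is a weak limit of $\operatorname{dist}(u_j,a)$. By the Riesz decomposition [22], $P[m]-F$ is the sum of a nonnegative caloric function and the Green potential $U$ of a measure $\mu\ge0$. The caloric part lies below $P[m]$, so it equals $P[m']$ with $0\le m'\le m$.

Since $U\in L^1(Q)$, we have $\int_{\{t<T'\}}\rho\,d\mu<\infty$ for $T'<T$. The integral of the elliptic Green function with pole $x$ over $\{\rho=r\}$ is at most $C\min(r,\rho(x))$. Therefore

$$\int_0^{T'}\!\!\int_{\{\rho=r\}}U\le C\int_{\{t<T'\}}\min(r,\rho)\,d\mu\longrightarrow0\qquad\text{as }r\to0 .$$

So $F$ has the trace $m-m'$, and $F\le P[m-m']$.

Taking $a$ constant for $t\ge\varepsilon$, we see that $\operatorname{dist}(y,z)$ has a trace for each $z\in N$. On a bounded set, the distances to a finite net determine a point up to twice the mesh of the net. Hence $y$ has a trace $u$, which lies in $L^2(\Sigma;N)$ by Fatou's lemma. The bound on $F$ now reads $\operatorname{dist}(y,y[a])\le P[\operatorname{dist}(u,a)]$. Letting $a\to u$ gives $y=y[u]$. By Fatou's lemma and Proposition 2.4, $u$ minimizes $J^c$. The remaining claims follow from $\ell^c\le\ell$. ∎

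## 4 Sufficient Conditions

By Corollary 3.6, controls which are close in $L^2(\Sigma)$ may in general produce distant states. In this section we exclude this by assuming

$$\begin{array}{ll}(i)& N\text{ is a relatively compact open subset of a manifold }\widetilde N\subset\mathbb R^m,\\&\text{to which the connection and }L,G,\ell\text{ extend smoothly;}\\ (ii)&\text{any two points of $N$ are joined by a geodesic in }N;\\ (iii)&\text{for each }z\in N\text{ there is }\theta_z\in C^\infty(\widetilde N)\text{ with }D^2\theta_z>0\text{ on }\overline N,\\&\theta_z(z)=0\text{ and }\theta_z>0\text{ on }\overline N\setminus\{z\}.\end{array} \tag{4.1}$$

**Remark 4.1** Assumption (4.1) holds for bounded convex open subsets of a Hadamard manifold, with $\theta_z=\operatorname{dist}(\cdot,z)^2$. It also holds for every spherical cap smaller than a hemisphere. In the coordinates $Z$ given by central projection, the covariant Hessian of a function $F$ is the Euclidean one plus $DF\otimes\alpha+\alpha\otimes DF$, for a fixed one-form $\alpha$. So $\theta_z=\exp(\lambda|Z-Z(z)|^2)-1$ works for large $\lambda$.

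**Theorem 4.2** *Assume (2.1), (3.1) and (4.1). For a trajectory $\bar y$ the following are equivalent.*

*(a) There are $c,\varepsilon>0$ such that $J(y)\ge J(\bar y)+c\|u-\bar u\|^2_{L^2(\Sigma)}$ for all trajectories with $\|y-\bar y\|_{L^2(Q)}\le\varepsilon$.*

*(b) There are $c,\varepsilon>0$ such that the same inequality holds for all trajectories with $\|u-\bar u\|_{L^2(\Sigma)}\le\varepsilon$.*

*(c) Condition (3.5) holds, and there is $c_0>0$ with the following two properties. For every variation $\zeta$,*

$$J''(\zeta)\ge c_0\|\zeta\|^2_{L^2(\Sigma)}. \tag{4.2}$$

*For every $\sigma\in\Sigma$ there is a convex function $\varphi_\sigma$ on $N$ such that*

$$\varphi_\sigma(\bar u(\sigma))=\ell(\sigma,\bar u(\sigma)),\qquad\varphi_\sigma(z)\le\ell(\sigma,z)-c_0|z-\bar u(\sigma)|^2\quad\forall z\in N. \tag{4.3}$$

We first introduce two auxiliary functions of $(z',z)$, where $z\in\overline N$ and $z'$ varies in a compact neighborhood of $\bar y(\overline Q)$ in $N$.

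Let $\Pi_{z'}$ be the orthogonal projection onto $T_{z'}N$. For $z'$ near $z_0$, the function

$$z\mapsto\theta_{z_0}(z)-\theta_{z_0}(z')-D\theta_{z_0}(z')\,\Pi_{z'}(z-z')$$

is $C^2$-close to $\theta_{z_0}$ and vanishes at $z'$ together with its differential. A partition of unity in $z'$ therefore gives a smooth $\Theta$ with

$$D_z^2\Theta\ge c,\qquad c|z-z'|^2\le\Theta(z',z)\le C|z-z'|^2 .$$

Next, for a small $\delta_0>0$, let $W(z',z)\in T_{z'}N$ be smooth, equal to $\exp_{z'}^{-1}z$ for $|z-z'|\le\delta_0$ and to $0$ for $|z-z'|\ge2\delta_0$. For a smooth map $y:\overline Q\to N$ we put

$$v=y-\bar y,\qquad w=W(\bar y,y),\qquad e=\|u-\bar u\|_{L^2(\Sigma)} .$$

Then $|w|\le C|v|$ and $|\nabla w|\le C(|v|+|\nabla v|)$. Where $|v|\le\delta_0$, the same inequalities hold with $v$ and $w$ exchanged.

**Lemma 4.3** *Every trajectory satisfies*

$$|\mathcal Aw|\le C(|v|^2+|\nabla v|^2), \tag{4.4}$$

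$$\sup_t\int_\Omega\rho|v|^2+\int_Q\big(|v|^2+\rho|\nabla v|^2\big)\le Ce^2,\qquad\int_{Q\cap\{\rho<r\}}|v|^2\le\omega_1(r)\,e^2, \tag{4.5}$$

*where $C$ and $\omega_1$ do not depend on $y$, and $\omega_1(r)\to0$ as $r\to0$.*

**Proof:** For any smooth $y:\overline Q\to N$ the chain rule gives

$$(\partial_t-\Delta)\Theta(\bar y,y)=D_z\Theta\,\mathcal R(y)+H_1(t,x,y,\nabla y),\qquad\mathcal Aw=D_zW\,\mathcal R(y)+H_2(t,x,y,\nabla y).$$

The $H_i$ are polynomials of degree two in $\nabla y$ with smooth bounded coefficients. The quadratic part of $H_1$ is $-D_z^2\Theta(\nabla y,\nabla y)$.

For $y=\exp_{\bar y}(sV)$ we have $w=sV$, $\mathcal R(y)=s\mathcal AV+O(s^2)$, $\Theta=O(s^2)$, $D_z\Theta=O(s)$ and $D_zW=I+O(s)$. Thus $H_i=O(s^2)$ for every $V$. In other words, $H_1$ and $H_2$ vanish at $(\bar y,\nabla\bar y)$ together with their first derivatives. It follows that

$$H_1\le-c|\nabla v|^2+C|v|^2,\qquad|H_2|\le C(|v|^2+|\nabla v|^2).$$

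Where $|v|\le\delta_0$, this is Taylor's formula in the variables $(w,\nabla w)$. Elsewhere it follows from the bounds on the coefficients. This proves (4.4).

For a trajectory, $\theta=\Theta(\bar y,y)$ thus satisfies $(\partial_t-\Delta)\theta+c|\nabla v|^2\le C\theta$ and $\theta(0)=0$. Let $-\Delta\psi=g\ge0$ with $\psi|_{\partial\Omega}=0$. Multiplying by $e^{-Ct}\psi$ and integrating, we get

$$\sup_t\int_\Omega\psi\theta+\int_Q\big(g\theta+\psi|\nabla v|^2\big)\le C\|\nabla\psi\|_\infty\,e^2 .$$

For $g=1$ we have $\psi\ge c\rho$. For $g=1_{\{\rho<r\}}$ we have $\|\nabla\psi\|_\infty\to0$ as $r\to0$. This proves (4.5). ∎

The supports in (4.3) are given separately at each $\sigma$ and need not be smooth. We replace them by a smooth family.

**Lemma 4.4** *If (4.3) holds, there is a smooth $\varphi:\Sigma\times N\to\mathbb R$, bounded together with each of its derivatives in $\sigma$, such that*

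$$D^2\varphi\ge c,\qquad\varphi(\sigma,\bar u(\sigma))=\ell(\sigma,\bar u(\sigma)),\qquad\varphi(\sigma,z)\le\ell(\sigma,z)-c|z-\bar u(\sigma)|^2 .$$

**Proof:** Write $\Theta_\sigma=\Theta(\bar u(\sigma),\cdot)$, and choose $a>0$ with $5a\Theta_\sigma\le c_0|z-\bar u(\sigma)|^2$. For $z$ near $\bar u=\bar u(\sigma)$ put

$$\lambda_\sigma(z)=\ell(\sigma,\bar u)+\langle D\ell(\sigma,\bar u),\exp_{\bar u}^{-1}z\rangle+a\Theta_\sigma(z).$$

As at the end of the proof of Theorem 3.1, (4.3) implies

$$\lambda_\sigma-a\Theta_\sigma\le\varphi_\sigma\le\ell(\sigma,\cdot)-5a\Theta_\sigma . \tag{4.6}$$

Fix $\sigma_0$. The Hessian of $\lambda_\sigma$ at $\bar u(\sigma)$ equals $aD^2\Theta_\sigma>0$. So there is a small closed ball $B$ about $\bar u(\sigma_0)$ on which $D^2\lambda_\sigma>0$ for all $\sigma$ near $\sigma_0$. Taking the maximum with a sufficiently negative constant, we may suppose $\varphi_{\sigma_0}$ bounded. By Lemma 2.2-(iii) there is a smooth convex $\psi$ within $\varepsilon$ of $\varphi_{\sigma_0}+3a\Theta_{\sigma_0}-2\varepsilon$. If $\varepsilon$ is small, (4.6) shows that at $\sigma=\sigma_0$

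$$\psi\ge\lambda_\sigma+\varepsilon\ \text{ on }\partial B,\qquad\psi\le\lambda_\sigma-\varepsilon\ \text{ at }\bar u(\sigma),\qquad\psi\le\ell(\sigma,\cdot)-2a\Theta_\sigma-\varepsilon\ \text{ on }N.$$

These inequalities persist, with $\varepsilon/2$ in place of $\varepsilon$, for $\sigma$ near $\sigma_0$.

Let $M$ be a regularized maximum of two variables, with $\max\le M\le\max+\varepsilon/4$ and $M=\max$ when the arguments differ by at least $\varepsilon/4$. Consider the function equal to $M(\psi,\lambda_\sigma)$ in $B$ and to $\psi$ outside $B$. It is smooth in $(\sigma,z)$ and convex in $z$. It equals $\lambda_\sigma$ near $\bar u(\sigma)$, lies below $\ell(\sigma,\cdot)-2a\Theta_\sigma$, and does not depend on $\sigma$ outside $B$. We combine finitely many such functions by a partition of unity on $\Sigma$, and add $a\Theta_\sigma$. ∎

**Proof of Theorem 4.2:** There are four steps.

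**Step I** By (4.5), (a) implies (b). Assume (b). Since $N$ is bounded, $\bar y$ is locally optimal for the problem with control cost $\ell-c|z-\bar u(\sigma)|^2$. Theorem 3.1 then gives (3.5) and (4.3). The trajectories $y_s$ give (4.2). From now on we assume (c) and prove (a).

**Step II** We add to $J$ a term which vanishes on trajectories and makes the integrand convex in $\nabla y$. Let $b\ge0$ be smooth, supported in the collar and equal to $\rho$ near $\partial\Omega$. With $\varphi$ from Lemma 4.4 and $\Lambda>0$, set

$$\begin{aligned}\tilde p&=-p-b\,D\varphi(t,\pi(x),\bar y),\\ \Psi(t,x,z)&=b\,\varphi(t,\pi(x),z)+\langle\tilde p,W(\bar y,z)\rangle+\Lambda\rho^2\,\Theta(\bar y,z).\end{aligned}$$

Then $D\Psi(t,x,\bar y)=-p$. On $\Sigma$ we have $D\varphi(\sigma,\bar u)=D\ell(\sigma,\bar u)=\nabla_\nu p$. Hence $\tilde p$ and $\nabla_\nu\tilde p$ vanish on $\Sigma$, and $\tilde p=o(\rho)$ uniformly as $\rho\to0$. It follows that

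$$\Psi=0,\qquad\partial_\nu\Psi=-\varphi\qquad\text{on }\Sigma\times N .$$

Moreover $D^2\Psi\ge cb-C|\tilde p|+c\Lambda\rho^2$. We may therefore fix $\Lambda$ so large that all the functions $\Psi(t,x,\cdot)$ and $G(x,\cdot)+\Psi(T,x,\cdot)$ are convex.

For smooth maps $y:\overline Q\to N$ with $y(0)=y_0$, define

$$\tilde J(y)=J(y)+\int_QD\Psi(t,x,y)\,\mathcal R(y).$$

Then $\tilde J=J$ on trajectories. By (3.3) and (3.5), the first variation of $\tilde J$ at $\bar y$ vanishes on all smooth sections with $V(0)=0$. The chain rule gives

$$\begin{aligned}D\Psi\,\mathcal R(y)={}&\partial_t[\Psi(t,x,y)]+\sum_i\partial_i\big[\Psi_{x_i}(t,x,y)-D\Psi\,\partial_iy\big]\\&+D^2\Psi(\nabla y,\nabla y)-\Psi_t-\Delta_x\Psi-D\Psi\,f .\end{aligned}$$

Thus, up to an additive constant,

$$\tilde J(y)=\int_\Sigma\beta(\sigma,u)+\int_\Omega\gamma(x,y(T))+\int_Q\big[D^2\Psi(\nabla y,\nabla y)+\tilde L(t,x,y)\big]. \tag{4.7}$$

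Here $\beta=\ell-\varphi$ and $\tilde L=L-\Psi_t-\Delta_x\Psi-D\Psi f$, while $\gamma$ is $G+\Psi(T,\cdot,\cdot)$ minus its value at $z=\bar y(T,x)$.

By Lemma 4.4, $\beta\ge c|z-\bar u|^2$ and $\beta(\sigma,\bar u)=0$. The function $\gamma(x,\cdot)$ is convex and has a critical point at $\bar y(T,x)$, so $\gamma\ge0$ by (4.1)-(ii). Finally, $\tilde L$ is bounded on $Q\times N$, and its derivatives in $z$ are bounded on compact subsets of $N$. Indeed, $f$ has compact support, and the highest derivatives of $p$ enter only through $\nabla_tp+\sum_i\nabla_i\nabla_ip$, which is bounded by (3.2).

**Step III** Where $|v|\le\delta_0$ we have $y=\exp_{\bar y}w$, and the last integrand in (4.7) takes the form

$$A_2(w)(\nabla w,\nabla w)+A_1(w)\nabla w+A_0(w),\qquad A_2\ge0 .$$

The coefficients depend on $(t,x)$ and are smooth in $w$, with bounded derivatives. The coefficients $A_1,A_2$ and their derivatives in $w$ are $O(\rho)$. So are the derivatives of $\gamma$ in $z$ near $\bar y(T,x)$. On all of $Q$ define

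$$\mathcal E=D^2\Psi(\nabla y,\nabla y)+\tilde L(t,x,y)-A_0(0)-A_0'(0)w-A_1(0)\nabla w .$$

The first variation of $\tilde J$ vanishes on $w$. Hence every trajectory satisfies

$$J(y)-J(\bar y)=\int_\Sigma\beta(\sigma,u)+\int_\Omega\gamma(x,y(T))+\int_Q\mathcal E . \tag{4.8}$$

We also have

$$\mathcal E\ge-C\big(|v|^2+\rho|v||\nabla w|\big)\qquad\text{in }Q. \tag{4.9}$$

Where $|v|\le\delta_0$, this follows from $A_2\ge0$. Elsewhere it follows from $D^2\Psi\ge0$ and the boundedness of $\tilde L$. Together with (4.5) we obtain

$$J(y)-J(\bar y)\ge ce^2-Ce\,\|v\|_{L^2(Q)} . \tag{4.10}$$

The quadratic part of (4.8) is

$$\begin{aligned}\mathcal Q(V)={}&\frac12\int_\Sigma D^2\beta(V,V)+\frac12\int_\Omega D^2\gamma(V(T),V(T))+\int_QA_2(0)(\nabla V,\nabla V)\\&+\int_Q\Big[(A_1'(0)V)\nabla V+\frac12A_0''(0)(V,V)\Big],\end{aligned}$$

where the Hessians are evaluated along $\bar y$. The first three integrands are nonnegative quadratic forms. The form $\mathcal Q$ is continuous on the completion $\mathcal H$ of the smooth sections in the norm

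$$\|V\|_{\mathcal H}^2=\int_Q\big(|V|^2+\rho|\nabla V|^2\big)+\int_\Sigma|V|^2+\int_\Omega\rho|V(T)|^2 .$$

We regard $V|_Q$, $V|_\Sigma$ and $V(T)$ as separate components of an element of $\mathcal H$.

Apply (4.5) and (4.8) to $y_s$ and let $s\to0$. This gives $\|V_\zeta\|_{\mathcal H}\le C\|\zeta\|_{L^2(\Sigma)}$ and $J''(\zeta)=2\mathcal Q(V_\zeta)$. So $\zeta\mapsto V_\zeta$ extends to all square integrable sections, and by (4.2)

$$2\mathcal Q(V_\zeta)\ge c_0\|\zeta\|^2_{L^2(\Sigma)}\qquad\forall\zeta\in L^2 . \tag{4.11}$$

**Step IV** Suppose (a) fails. Then there are trajectories $y_j$ with $\|v_j\|_{L^2(Q)}\to0$ and $J(y_j)-J(\bar y)<e_j^2/j$. By (4.5) we have $e_j>0$. By (4.10), for large $j$,

$$e_j\le C\|v_j\|_{L^2(Q)}\to0 . \tag{4.12}$$

By (4.5), $v_j/e_j$ is bounded in $L^\infty(0,T;L^2(\Omega'))\cap L^2(0,T;H^1(\Omega'))$ for smooth $\Omega'\Subset\Omega$, hence in $L^{2+4/n}((0,T)\times\Omega')$. With the second estimate in (4.5), this shows that the functions $|v_j|^2/e_j^2$ are equi-integrable on $Q$.

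The sections $V_j=w_j/e_j$ are bounded in $\mathcal H$, and we may suppose $V_j\rightharpoonup V$ in $\mathcal H$. By (4.4) and (4.5),

$$\int_Q\rho\,|\mathcal AV_j|\le Ce_j\to0 . \tag{4.13}$$

Hence $\partial_tV_j$ is bounded in $L^1(0,T;H^{-k}(\Omega'))$ for large $k$. The Aubin–Lions–Simon lemma [20] and equi-integrability give $V_j\to V$ strongly in $L^2(Q)$. The measure of $\{|v_j|>\delta_0\}$ tends to zero, so (4.12) and equi-integrability imply $V\ne0$.

Put $\zeta=V|_\Sigma$. Let $p'$ solve $\mathcal A^*p'=g$, $p'|_\Sigma=0$, $p'(T)=g_T$, where $g$ and $g_T$ are smooth and compactly supported. Since $|p'|\le C\rho$, Green's formula and (4.13) yield

$$\int_Q\langle g,V\rangle+\int_\Omega\langle g_T,V(T)\rangle+\int_\Sigma\langle\nabla_\nu p',\zeta\rangle=0 .$$

The same identity holds for $V_\zeta$. Therefore $V=V_\zeta$ and $\zeta\ne0$, and (4.11) gives $\mathcal Q(V)>0$.

Fix $0<\varepsilon\le\delta_0$, and split each integral in (4.8) according to whether $|v_j|\le\varepsilon$. The sets where $|v_j|>\varepsilon$ have measure tending to zero in $Q$, in $\Sigma$ and in $\{T\}\times\Omega$. On these sets $\beta,\gamma\ge0$, and the integral of $\mathcal E$ is at least $-o(e_j^2)$ by (4.9) and equi-integrability.

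On the complementary sets we replace the integrands by their quadratic parts, with a total error of at most $C\varepsilon e_j^2$. Multiplication by the indicator of $\{|v_j|\le\varepsilon\}$ changes neither the weak limits nor the strong limit found above. The first three terms of $\mathcal Q$ are weakly lower semicontinuous. The last one converges, because $V_j\to V$ in $L^2(Q)$. We conclude that

$$0\ge\liminf_j\frac{J(y_j)-J(\bar y)}{e_j^2}\ge\mathcal Q(V)-C\varepsilon .$$

For small $\varepsilon$ this is a contradiction. ∎

We close by comparing (4.3) with the strict form of the maximum condition (1.4), namely

$$\ell(\sigma,z)-\ell(\sigma,\bar u)\ge\langle\nabla_\nu p,\exp_{\bar u}^{-1}z\rangle+c_0|z-\bar u|^2\qquad\forall\sigma\in\Sigma,\ z\in N. \tag{4.14}$$

**Theorem 4.5** *Let $N$ satisfy the geometric assumptions in (4.1), and let $f=0$ and $y_0\equiv z_0\in N$. Suppose that $\exp_{z_0}^{-1}$ is a chart on $\widetilde N$ which maps $N$ onto a set that is star-shaped about the origin.*

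*(i) If the curvature does not vanish identically on $N$, there are smooth $L$ and $\ell$, with $G=0$, for which $\bar y\equiv z_0$ satisfies (3.5), (4.2) and (4.14) but is not locally optimal.*

*(ii) Let $N$ be a geodesic ball in a Hadamard manifold. Let $H(\xi,z)$ be any function such that*

$$\ell(\sigma,z)-\ell(\sigma,z_0)\ge H(\nabla_\nu p(\sigma),z)\qquad\forall\sigma\in\Sigma,\ z\in N,$$

*whenever the data are as in Theorem 4.2 and $\bar y\equiv z_0$ satisfies (a). Then $H(\xi,z)\le\langle\xi,\exp_{z_0}^{-1}z\rangle$. Hence, if the ball is not flat, the example in (i) satisfies the strict form of every necessary condition of this type.*

**Proof:** For $\xi\in T^*_{z_0}N$ put $\psi_\xi(z)=\langle\xi,\exp_{z_0}^{-1}z\rangle$. Fix $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$ and $\chi(T/2)=1$. For $a>0$ take

$$L=(\chi'\rho+\chi\Delta\rho)\,\psi_\xi(z),\qquad G=0,\qquad\ell=\chi\,\psi_\xi(z)+a|z-z_0|^2 .$$

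The co-state of $\bar y\equiv z_0$ is $p=-\chi\rho\,\xi$, so $\nabla_\nu p=\chi\xi$. Thus (3.5) and (4.14) hold. In normal coordinates at $z_0$ the Christoffel symbols vanish at the origin, so $y_s=sV_\zeta+O(s^3)$. Since $\psi_\xi$ is linear in these coordinates, $J''(\zeta)=2a\|\zeta\|^2_{L^2(\Sigma)}$, which gives (4.2).

Suppose that $\bar y$ is locally optimal for all $\xi$ and $a$. By (3.4) at $t=T/2$, the convex envelope of $\psi_\xi+a|z-z_0|^2$ vanishes at $z_0$. As in the proof of Theorem 3.1, the envelope then lies above $\psi_\xi$. Letting $a\to0$, we find that $\psi_\xi$ is convex. The same holds for $-\xi$, so $D^2\psi_\xi=0$ for every $\xi$. The Christoffel symbols of the chart $\exp_{z_0}^{-1}$ therefore vanish on $N$, and so does the curvature. This proves (i).

For (ii), fix $\xi$ and $z_1\in N\setminus\{z_0\}$. Let $\gamma$ be the complete unit speed geodesic with $\gamma(0)=z_0$ and $\gamma(s_1)=z_1$, where $s_1>0$. Write $\xi=\alpha\gamma'(0)+\xi^\perp$ with $\xi^\perp\perp\gamma'(0)$. Choose $s_2$ with $|s_2|>s_1$ and $\alpha s_2\le0$. The function

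$$\varphi_0(z)=|\alpha|\big(\operatorname{dist}(z,\gamma(s_2))-|s_2|\big)+|\xi^\perp|\operatorname{dist}(z,\gamma(\mathbb R))$$

is convex on the whole Hadamard manifold. It vanishes at $z_0$ and has $\xi$ as a subgradient there, so $\varphi_0\ge\psi_\xi$. Moreover $\varphi_0(z_1)=\psi_\xi(z_1)$.

As in Lemma 4.4, glue a smooth convex approximation of $\varphi_0+3a\operatorname{dist}(\cdot,z_0)^2-2\varepsilon$ to the function $\psi_\xi+a\operatorname{dist}(\cdot,z_0)^2$ in a small ball about $z_0$. This gives a smooth convex $\varphi$ with

$$\varphi(z_0)=0,\qquad D\varphi(z_0)=\xi,\qquad\varphi(z_1)\le\psi_\xi(z_1)+3as_1^2 .$$

Keep $L$ and $G$, and take $\ell=\chi\varphi+a|z-z_0|^2$. The co-state is unchanged, so (3.5) holds. Condition (4.2) holds because $\varphi\ge\psi_\xi$, and (4.3) holds with $\varphi_\sigma=\chi\varphi$. By Theorem 4.2, $\bar y$ satisfies (a). Evaluating at $t=T/2$ we get $H(\xi,z_1)\le\psi_\xi(z_1)+Ca$ and $H(\xi,z_0)\le0$. Letting $a\to0$ completes the proof. ∎
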